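# A multifractal formula for semiparametric rates in the non-regular case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The center of symmetry or the period of a non-differentiable signal can be estimated faster than in regular models, but part of this gain may be lost when the signal is unknown. We determine the size of the loss. Let $\zeta$ be the scaling function of the signal, which records its smoothness in the spaces $L^p$, and suppose that $0<\zeta(2)<2$. In white noise of level $\varepsilon$, the minimax rate for the center is $\varepsilon^{\kappa+o(1)}$, where
$$\kappa=\max\Big\{\frac{p_*}{2},\ \frac{4}{1+2\zeta(2)}\Big\},\qquad \zeta(p_*)+\frac{p_*}{2}=3 .$$
The same exponent governs the estimation of a period, and of the center of a bounded density on the circle. In each model, one explicit estimator attains it for all $\zeta$. The exponent of the model with known signal is reached exactly when $\zeta$ is that of an isolated singularity. We also show that, for signals with $L^2$ modulus of continuity at least $t^\alpha$, any estimator of the nuisance with error $\rho$ yields an estimator of the center with error $\varepsilon\rho^{1/\alpha-1}$ up to logarithms, and that this bound is sharp.

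## 1 Introduction and main results

**The models.** Let $f$ be an unknown real 1-periodic function, square integrable over a period. In the *translation model*, $f$ is even and one observes
$$dY(x)=f(x-\theta)\,dx+\varepsilon\,dW(x),\qquad x\in[-1/2,1/2],$$
where $\theta\in\Theta=[-\tau_0,\tau_0]$ and $0<\tau_0<1/4$. In the *period model* one observes
$$dX(x)=f(x/\theta)\,dx+dW(x),\qquad x\in[-T/2,T/2],$$
where $\theta\in\Theta=[A,B]$ and $0<A<B$. In the *density model* one observes $2n$ independent points of the circle with density $f(\cdot-\theta)$. Here $\theta\in\Theta=[-\tau_0,\tau_0]$, and $f$ is even and bounded by a fixed constant $B_0\ge2$.

To treat the three together, put $\varepsilon=T^{-1/2}$ in the period model and $\varepsilon=n^{-1/2}$ in the density model. Put $\nu=T$ in the period model and $\nu=1$ otherwise. The error of an estimator is measured by $\nu|\hat\theta-\theta|$. Limits are taken as $\varepsilon\to0$, and $l=\log(1/\varepsilon)$.

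**Context.** For smooth $f$, not knowing the nuisance costs nothing to first order. This phenomenon was identified by Stein [18]. It is established in [19] for densities, in [11] for the period and in [6] for the translation model. For a known signal with only $\alpha<1$ derivatives in $L^2$, the rate improves from $\varepsilon$ to $\varepsilon^{1/\alpha}$, see [13].

Castillo and Cator [3, 4] asked what remains of this improvement when $f$ is unknown. They introduced classes $S_\alpha$ on which the Fisher information of the first $K$ harmonics grows at least like $K^{2-2\alpha}$. On these classes, the maximizer of a suitably truncated periodogram has, up to logarithms, the rate $\varepsilon^{\kappa_0}$, where
$$\kappa_0=\kappa_0(\alpha)=\max\Big\{\frac3{1+2\alpha},\ \frac4{1+4\alpha}\Big\}.$$
They proved that no uniform exponent exceeds $5/(1+4\alpha)$, and conjectured that the periodogram can be outperformed. They also showed that a lower bound on the $L^2$ modulus of continuity, taken alone, allows no uniform rate better than $\varepsilon$.

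Recent work on densities concerns the cases where the rate for known $f$ can be recovered. Compton and Valiant [5] nearly recover it for mixtures of symmetric log-concave laws, and show that this is impossible for general symmetric unimodal laws. See also [14, 20]. The suboptimality of regular rates for aligning unknown discontinuous signals is suggested in [1, Section 6.5]. These results do not determine the rate between the two extremes, nor the feature of the signal on which it depends.

**Main results.** The relevant feature is the spatial concentration of the irregularity, as recorded by the scaling function of multifractal analysis. We compute the minimax exponent for every scaling function with $0<\alpha<1$ (Theorems 1.1 and 1.5). It takes all values between $\kappa_0$ and $1/\alpha$. Whenever it exceeds $\kappa_0$, every procedure based on the periodogram is suboptimal by a power of $\varepsilon$ (Theorem 1.6). Our second result needs no scaling assumption. It converts a nonparametric rate for $f$, over an arbitrary class, into a fast rate for $\theta$ (Theorems 1.3, 1.4 and 1.7).

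### 1.1 Scaling functions

Write $\|\cdot\|_p$ for the norm of $L^p[0,1]$, $\|\cdot\|=\|\cdot\|_2$, and $\Delta_tf=f(\cdot+t)-f$. Let $c_k$ be the Fourier coefficients of $f$. Let $f^{[K]}$ be the partial Fourier sum over $|k|\le K$, and $\dot f_K$ its derivative. We say that $f$ has *scaling function* $\zeta$ if, as $K\to\infty$,
$$\|\dot f_K\|_p^p=K^{p-\zeta(p)+o(1)}\qquad\text{for all }p\ge2 .$$
Thus $\zeta(p)/p$ is the number of derivatives of $f$ in $L^p$. It may be negative. The classes $S_\alpha$ involve only $p=2$. We assume:

**(Z)** $\zeta$ is concave, $\zeta(p)/p$ is nonincreasing, $(\zeta(p)-1)/p$ is nondecreasing, and $\zeta(2)=2\alpha$ with $0<\alpha<1$.

The first three properties hold for every scaling function, by the inequalities of Hölder, Jensen and Nikolskii. Conversely, every $\zeta$ satisfying (Z) occurs, as Section 3.2 shows. A bounded $f$ has $\zeta\ge0$.

Given a function $\Lambda(K)=K^{o(1)}$, let $\mathcal M(\zeta,\Lambda)$ be the set of those $f$ allowed in the model for which
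$$\Lambda(K)^{-1}\le \frac{\|\dot f_K\|_p}{K^{1-\zeta(p)/p}}\le\Lambda(K)\qquad(K\ge1,\ p\ge2).$$
Every $f$ with $c_1\ne0$ and scaling function $\zeta$ belongs to such a class. Indeed, by the inequalities of Jensen and Nikolskii, $\log\|\dot f_K\|_p/\log K$ is asymptotically 1-Lipschitz in $1/p$, so it converges uniformly.

Each class $\mathcal M(\zeta,\Lambda)$ satisfies the following condition, with any $\beta<\alpha$.

**(F)** There are $\beta\in(0,1]$ and $L$ such that $\sum_k|k|^{2\beta}|c_k|^2\le L^2$ throughout the class.

### 1.2 Semiparametric rates for a given scaling function

Under (Z), the function $\zeta(p)+p/2$ is continuous and strictly increasing from $1+2\alpha$ to infinity. Let $p_*>2$ be the point where it equals 3, and set
$$\kappa=\kappa(\zeta)=\max\Big\{\frac{p_*}2,\ \frac4{1+4\alpha}\Big\}.$$

**Theorem 1.1.** *In each of the three models there is an estimator $\hat\theta$ such that, for every $\zeta$ satisfying (Z), every $\Lambda$ and every $\delta>0$,*
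$$\sup_{\theta\in\Theta,\ f\in\mathcal M(\zeta,\Lambda)}\mathbf P_{\theta,f}\big(\nu|\hat\theta-\theta|>\varepsilon^{\kappa-\delta}\big)\to0 .$$

The rates are thus $\varepsilon^{\kappa}$, $T^{-1-\kappa/2}$ and $n^{-\kappa/2}$, up to an arbitrarily small loss in the exponent. Theorem 1.5 shows that they are optimal. The next result compares $\kappa$ with the exponent $1/\alpha$ for a known signal in white noise.

**Proposition 1.2.** *Fix $\alpha\in(0,1)$.*

*(i) As $\zeta$ varies, $\kappa(\zeta)$ takes exactly the values in $[\kappa_0,1/\alpha]$. One has $\kappa>\kappa_0$ if and only if $\zeta(2\kappa_0)<3-\kappa_0$.*

*(ii) One has $\kappa=1/\alpha$ if and only if $\zeta(p)=1+p(\alpha-1/2)$ for all $p\ge2$.*

*(iii) The Sobolev space $H^\alpha$ contains an even function $g$ such that, for every $f\in H^\alpha$ and almost every real $c$, the function $f+cg$ has the scaling function in (ii).*

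The function in (ii) is that of an isolated singularity $|x|^{\alpha-1/2}$, or of a jump when $\alpha=1/2$. By (iii), no exponent is lost at almost every signal of $H^\alpha$, in the sense of prevalence [12]. For $\alpha\ge1/4$, the condition in (i) says that $\zeta(p)$ differs from $\alpha p$ somewhere on $[2,2\kappa_0]$.

Singularities of equal strength on a self-similar set of dimension $d$ correspond to
$$\zeta(p)=p\Big(\alpha-\frac{1-d}2\Big)+1-d,\qquad\text{for which}\qquad \frac{p_*}2=\frac{2+d}{2\alpha+d}.\tag{1.1}$$
Here are some values.

| Type of irregularity | $\alpha$ | $\kappa_0$ | $\kappa$ | $1/\alpha$ |
|---|---|---|---|---|
| Brownian path | 1/2 | 3/2 | 3/2 | 2 |
| Jump | 1/2 | 3/2 | 2 | 2 |
| Pole of order 2/5 | 1/10 | 20/7 | 10 | 10 |
| Triadic devil's staircase | 0.815 | 1.140 | 1.163 | 1.226 |

In particular, arbitrarily high exponents are attainable without knowing $f$.

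### 1.3 From nonparametric to semiparametric rates

Suppose that $\|\Delta_tf\|\ge Mt^\alpha$ and that $f$ can be estimated with error $\rho$. Matching the estimate against its translates determines a shift to within $\rho^{1/\alpha}$. One can gain a further factor $\varepsilon/\rho$.

In this subsection, $0<\alpha\le1$ and $\varepsilon l^2\le\rho=\rho_\varepsilon\to0$. The class $\mathcal G$ may depend on $\varepsilon$, but the constants $M,L,\beta$ may not. Put $\sigma=\sqrt2\,\varepsilon$ in the translation model and $\sigma=\sqrt{8B/A}\,\varepsilon$ in the period model.

**Theorem 1.3.** *Consider the translation or the period model. Let $\mathcal G$ satisfy (F), and assume $\|\Delta_tf\|\ge Mt^\alpha$ for $f\in\mathcal G$ and $0<t\le1/2$. Let $\tilde f$ be any estimator, based on the observation of $f$ on $[0,1]$ in white noise of level $\sigma$, such that $\sup_{\mathcal G}\mathbf P_f(\|\tilde f-f\|>\rho)\to0$. Then one can construct from $\tilde f$ an estimator $\hat\theta$ such that, for some constant $C$,*
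$$\sup_{\theta\in\Theta,\ f\in\mathcal G}\mathbf P_{\theta,f}\big(\nu|\hat\theta-\theta|>C\,l^2\,\varepsilon\rho^{1/\alpha-1}\big)\to0 .\tag{1.2}$$

For independent observations the result holds in any dimension, with no bound on the density. Let $d_H(q,q')=\|\sqrt q-\sqrt{q'}\|_2$ be the Hellinger distance.

**Theorem 1.4.** *Observe $2n$ independent points of $\mathbb R^D$, or of the $D$-dimensional torus, with density $f(\cdot-\theta)$, where $|\theta|\le1/8$. Let $\mathcal G$ be a class of even densities with*
$$M|t|^\alpha\le d_H(f(\cdot+t),f)\le L|t|^\beta\qquad(|t|\le1/2).$$
*If an estimator $\tilde f$ based on $n$ draws from $f$ satisfies $\sup_{\mathcal G}\mathbf P_f(d_H(\tilde f,f)>\rho)\to0$, then some estimator $\hat\theta$ satisfies (1.2), with $\nu=1$ and $\varepsilon=n^{-1/2}$.*

For $\alpha=1$ the quality of $\tilde f$ disappears from the bound, as in the regular theory. For $\alpha<1$, any polynomial rate for the nuisance, however slow, gives a rate polynomially faster than $\varepsilon$.

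### 1.4 Lower bounds

**Theorem 1.5.** *Let $\zeta$ satisfy (Z), with $\zeta\ge0$ in the density model. There is $b>0$ such that, if $\Lambda(K)\ge(\log 3K)^b$, then in each of the three models*
$$\liminf_{\varepsilon\to0}\ \inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ f\in\mathcal M(\zeta,\Lambda)}\mathbf P_{\theta,f}\big(\nu|\hat\theta-\theta|\ge\varepsilon^{\kappa}l^{-6}\big)\ge\frac12 .$$

In the translation model, call $\hat\theta$ a *periodogram estimator* if it is a function of the family
$$\sum_{k=1}^K\Big(\int\cos(2\pi k(x-\tau))\,dY(x)\Big)^2,\qquad K\ge1,\ \tau\in\Theta .$$
This covers sieve maximum likelihood and its weighted or penalized versions, with tuning parameters chosen from the periodogram itself.

**Theorem 1.6.** *Let $f$ be even with $|c_k|\le k^{-1/2-\alpha+o(1)}$. For every periodogram estimator and every $\delta>0$,*
$$\liminf_{\varepsilon\to0}\ \sup_{\theta\in\Theta}\mathbf P_{\theta,f}\big(|\hat\theta-\theta|\ge\varepsilon^{\kappa_0+\delta}\big)\ge\frac12 .$$
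*Each class in Theorem 1.5 contains such an $f$. The bound holds for all estimators if the supremum also runs over the sign changes of the cosine coefficients of $f$.*

**Theorem 1.7.** *Let $0<\alpha<1$ and $\rho=\varepsilon^a$ with $0<a<1$. There are classes $\mathcal G$ satisfying the assumptions of Theorem 1.3, and those of Theorem 1.4 on the circle, such that for every $r=o(\varepsilon\rho^{1/\alpha-1})$,*
$$\liminf_{\varepsilon\to0}\ \inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ f\in\mathcal G}\mathbf P_{\theta,f}\big(\nu|\hat\theta-\theta|\ge r\big)\ge\frac12 .$$

### 1.5 Discussion and perspectives

The conjecture of [3] has two answers. The periodogram is outperformed by a power of $\varepsilon$ on every class of Theorem 1.5 with $\zeta(2\kappa_0)<3-\kappa_0$. Its exponent cannot be improved uniformly over $S_\alpha$, by the last assertion of Theorem 1.6 applied to the signal with $c_k=Ck^{-1/2-\alpha}$ used in [3]. The class $S_\alpha$ thus mixes problems of very different difficulty.

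Several ingredients come from earlier work. Sample splitting is a standard device [2]. Retaining the centers that pass a family of symmetry tests is the approach of [5]. The separation of the data into even and odd parts, and the role of estimating $f'$, are explained in [6]. Thresholding is taken from [7]. Counting coefficients by a Legendre transform is the multifractal formalism of Parisi and Frisch, see [10], and an equation similar to that for $p_*$ describes velocity gradients in turbulence [17]. Proposition 1.2(iii) is a variant of the generic irregularity results of [9].

We have determined exponents only. The lower bounds are minimax statements, and signals with additional structure, such as lacunary Fourier series, may be located faster. Exact logarithmic factors and limit laws are not addressed here.

## 2 Proofs: upper bounds

The symbol $\lesssim$ hides constants independent of $\varepsilon$, of $\theta$ and of the member of the class. "With high probability" means with probability tending to one uniformly in $(\theta,f)$. Set
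$$\lambda=\varepsilon l^2,\qquad J=\text{the smallest power of two above }\exp(l^{3/2}).$$
The estimators use auxiliary randomness. Taking their conditional median given the data removes it, and at most doubles the error probabilities.

Let $U_\theta g=T^{-1/2}g(\cdot/\theta)\in L^2[-T/2,T/2]$ in the period model, and $U_\theta g=g(\cdot-\theta)$ otherwise. Both Gaussian models amount to observing $U_\theta f$ in white noise of level $\varepsilon$. For small $\varepsilon$ we have $\|U_\theta\|\le2$, and differentiation in $\theta$ gives
$$\|(U_\theta-U_\tau)g\|\lesssim\min\{\|g\|,\ \nu|\theta-\tau|\,\|g'\|\}.\tag{2.1}$$
Under (F), cutting the Fourier series at frequency $1/(\nu|\theta-\tau|)$ then gives
$$\|(U_\theta-U_\tau)f\|\lesssim(\nu|\theta-\tau|)^\beta .\tag{2.2}$$

### 2.1 A criterion based on learned filters

A *direct observation* of $f$ is a random linear form $Z$. In the Gaussian models, $Z(g)=\langle g,f\rangle+\sigma\int_0^1 g\,dW$, and we put $\|g\|_*=\|g\|$. In the density model, $Z(g)$ is the average of $g$ over $n$ draws from $f$, and we put $\|g\|_*=\max\{\|g\|,\varepsilon\|g\|_\infty\}$.

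In all cases $\operatorname{Var}Z(g)\lesssim\varepsilon^2\|g\|^2$. By the Gaussian tail bound or Bernstein's inequality, for each $c>0$ there is $c'>0$ with
$$\mathbf P\big(|Z(g)-\langle g,f\rangle|>c\lambda\|g\|_*\big)\le2e^{-c'l^2}.\tag{2.3}$$
This allows a union bound over any fixed power of $J$ events.

A *filter* is a real trigonometric polynomial $g$ of degree at most $J$ with $\|g\|_*\le1$. A finite set $\mathcal D$ of filters defines the seminorm
$$\|v\|_{\mathcal D}=\max_{g\in\mathcal D}\ \sup_u|\langle g(\cdot-u),v\rangle| .$$
It is at most $\|v\|$ and is invariant under translation. Hence, for integers $k\ge1$,
$$\|\Delta_{kt}f\|_{\mathcal D}\le k\,\|\Delta_tf\|_{\mathcal D}.\tag{2.4}$$

**Lemma 2.1.** *Let $Z\mapsto\mathcal D(Z)$ be a measurable rule producing at most $J$ filters. There is an estimator $\hat\theta$, depending only on this rule, with the following property. Suppose that a class satisfies (F), that $r=r_\varepsilon\to0$, and that with high probability*
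$$\|\Delta_tf\|_{\mathcal D(Z)}>\lambda\qquad\text{for all }t\in[r,1/2].\tag{2.5}$$
*Then $\nu|\hat\theta-\theta|\lesssim r+\nu/J$ with high probability.*

*Proof.* Let $\Theta_J=\Theta\cap J^{-1}\mathbb Z$. By (2.2), moving $\theta$ to the nearest point of $\Theta_J$ changes the law of the data by $o(1)$ in total variation. In the density model this uses the bound $n\|(U_\theta-U_\tau)f\|_1$. We may therefore assume $\theta\in\Theta_J$, at the cost of the term $\nu/J$.

Split the data into two independent parts. In the density model, halve the sample. In the Gaussian models, add and subtract an independent copy of the noise.

*Center of symmetry.* For $\vartheta\in\Theta_J$, let $Z^\vartheta$ be the first part translated by $-\vartheta$. Then $Z^\theta$ is a direct observation of $f$. Let $Y_2$ be the linear form defined by the second part, and put
$$\Gamma(\tau)=\max_{\vartheta\in\Theta_J}\ \max_{g\in\mathcal D(Z^\vartheta)}\ \sup_u\big|Y_2\big(g(2\tau-\cdot-u)-g(\cdot-u)\big)\big| .$$
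Since $f$ is even, the statistic inside the absolute value has conditional mean
$$\langle g(\cdot+\theta-u),\Delta_{2(\theta-\tau)}f\rangle$$
given the first part. This vanishes for $\tau=\theta$.

*Period.* Call the two parts $X_1,X_2$, and let $k_T=\lfloor T/(2B)\rfloor$. Put
$$Z^\vartheta(g)=\frac1{k_T\vartheta}\int_{-k_T\vartheta}^0g(x/\vartheta)\,dX_1(x),$$
and add independent white noise to raise its noise level to $\sigma$. Again $Z^\theta$ is a direct observation. Let $\Gamma(\tau)$ be the supremum of
$$\Big|\frac1{k_T\vartheta}\int_{-k_T\vartheta}^0g(x/\vartheta-u)\,d\{X_2(x+k\tau)-X_2(x)\}\Big|$$
over $\vartheta\in\Theta_J$, $g\in\mathcal D(Z^\vartheta)$, $u\in[0,1]$ and $1\le k\le k_T$. The conditional mean of the normalized integral vanishes for $\tau=\theta$. For $\vartheta=\theta$ it equals $\langle g(\cdot-u),\Delta_{k\tau/\theta}f\rangle$.

*Conclusion.* In all models, let $\hat\theta$ be the smallest $\tau\in\Theta_J$ with $\Gamma(\tau)\le\lambda/2$, and an arbitrary point if there is none.

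Each centered statistic is a trigonometric polynomial of degree at most $J$ in $u$. Lemma 4.1(i) and a union bound as in (2.3) show that, with high probability, all of them are at most $\lambda/2$ in absolute value, for all $\tau\in\Theta_J$. Work on this event and on the event (2.5) for $Z=Z^\theta$. Then $\Gamma(\theta)\le\lambda/2$, so $\hat\theta\le\theta$ and $\Gamma(\hat\theta)\le\lambda/2$.

For the center, it follows that $\|\Delta_{2(\theta-\hat\theta)}f\|_{\mathcal D(Z^\theta)}\le\lambda$. Thus $2(\theta-\hat\theta)$ is within $r$ of an integer. That integer is 0, because $4\tau_0<1$.

For the period, $k\hat\theta/\theta$ is within $r$ of an integer for every $k\le k_T$. Let $y$ be the distance from $\hat\theta/\theta$ to $\mathbb Z$. As $r<1/4$, induction on $k$ gives $ky<r$ for all $k\le k_T$. Since $A/B\le\hat\theta/\theta\le1$, the nearest integer is 1, and $|\hat\theta-\theta|\le Br/k_T$. $\square$

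### 2.2 Proof of Theorem 1.1

**The filters.** Let $K\le J$ be a power of two. The real trigonometric polynomials $F$ of degree at most $K$ have an orthonormal basis $e_0,\dots,e_{2K}$ of translated Dirichlet kernels, characterized by
$$\langle e_m,F\rangle=(2K+1)^{-1/2}F\big(m/(2K+1)\big).$$
Put $\chi_m=-e_m'/(2\pi K)$, so that $\|\chi_m\|\le1$. Let $b_m=\langle\chi_m,f\rangle$ and $z_m=Z(\chi_m)$, and define
$$V=\sum_m b_me_m=\frac{\dot f_K}{2\pi K},\qquad G=\sum_mz_me_m,\qquad H=\sum_mz_m\mathbf 1_{\{|z_m|>2\lambda\}}e_m .$$
Let $\mathcal D(Z)$ consist of $G/\|G\|_*$ and $H/\|H\|_*$ for all these $K$, with $0/0=0$. This rule involves neither $\zeta$ nor $\Lambda$.

Let $\gamma_K$ be the larger of the inner products of $V$ with the two filters of level $K$. For such a filter $g$, the polynomial $F(u)=\langle g(\cdot-u),f\rangle$ has degree at most $K$, and $F'(0)=2\pi K\langle g,V\rangle$. Lemma 4.1(ii) gives
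$$\|\Delta_tf\|_{\mathcal D(Z)}\ge4Kt\gamma_K\qquad(0<t\le1/(2K)).$$
Consequently, for any power of two $K_1\le J$,
$$\text{if }\gamma_K\ge\lambda\text{ for all }K\le K_1,\text{ then (2.5) holds for every }r\ge\frac{\lambda}{K_1\gamma_{K_1}}.\tag{2.6}$$
To see this, use the level $K$ with $1/4<Kt\le1/2$ when $t>1/(4K_1)$, and the level $K_1$ otherwise.

**The exponent $4/(1+4\alpha)$.** Consider the $O(l)$ levels $K\le\varepsilon^{-4}$. The variable $\langle G,V\rangle=Z(-V'/(2\pi K))$ has variance $\lesssim\varepsilon^2\|V\|^2$, and $\mathbf E\|G-V\|^2\lesssim\varepsilon^2K$. By Markov's inequality, with high probability, at all these levels
$$\langle G,V\rangle\ge\|V\|^2-\lambda\|V\|,\qquad \|G\|\le\|V\|+\lambda\sqrt K .$$

In the density model we must also bound $\varepsilon\|G\|_\infty$. The value $G(x)$ is $Z$ applied to a function with $L^2$ norm at most $\sqrt{2K+1}$ and supremum norm at most $2K+1$. By (2.3) and Lemma 4.1(i), with high probability,
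$$\varepsilon\|G-V\|_\infty\lesssim\varepsilon\lambda(\sqrt K+\varepsilon K)\lesssim\lambda\sqrt K .$$
Moreover $\|V\|_\infty\le\|f^{[K]}\|_\infty\lesssim\log3K$.

So in all models $\|G\|_*\lesssim\|V\|+\lambda\sqrt K$. Whenever $\|V\|\ge2\lambda$, this yields
$$\gamma_K\gtrsim\min\Big\{\|V\|,\ \frac{\|V\|^2}{\lambda\sqrt K}\Big\}.\tag{2.7}$$
On the class, $\|V\|\ge K^{-\alpha}/(2\pi\Lambda(K))$. Take $K_1\asymp\varepsilon^{-4/(1+4\alpha)+\delta}$ with $\delta$ small. Then $\|V\|^2/(\lambda^2\sqrt K)\to\infty$ uniformly in $K\le K_1$. Hence (2.6) applies with $r=1/K_1$.

**The exponent $p_*/2$.** Put $\phi(q)=\zeta(q)+q/2-1$, so that $\phi(p_*)=2$. The Marcinkiewicz–Zygmund inequalities [21, Chapter X, §7] state that, for $1<q<\infty$, the $L^q$ norm of a trigonometric polynomial of degree $K$ is equivalent, uniformly in $K$, to its discrete $L^q$ norm on $2K+1$ equispaced points. Therefore, uniformly over the class,
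$$\sum_m|b_m|^q=K^{-\phi(q)+o(1)}\qquad\text{for each }q\ge2 .\tag{2.8}$$

Choose $p\in(2,p_*)$ at which $\phi$ is differentiable. Such points exist arbitrarily close to $p_*$. Put $s=\phi'(p)$ and $d=ps-\phi(p)$, and fix a small $\delta>0$. By Lemma 4.3, for $K$ at least some $K_0$, the number of indices with $|b_m|>K^{-s-\delta}$ is at least $\max\{1,K^{d-(p+1)\delta}\}$.

Take $K_1\asymp\varepsilon^{-1/(s+2\delta)}$. For small $\varepsilon$ we have $K^{-s-\delta}\ge3\lambda$ at all levels $K\le K_1$. In the density model $s\ge1/2$ by Lemma 4.2, so $2K_1+1\le\varepsilon^{-2}$. Thus, in all models, $\|\cdot\|_*$ and $\|\cdot\|$ agree on polynomials of degree at most $K_1$.

By (2.3), with high probability $|z_m-b_m|\le\lambda$ for all $m$ and all $K\le K_1$. On this event, every index retained in $H$ has $z_mb_m\ge z_m^2/2$. Every index with $|b_m|>3\lambda$ is retained, and has $|z_m|\ge2|b_m|/3$. Hence, for $K_0\le K\le K_1$,
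$$\gamma_K\ge\frac{\|H\|}2\ge\frac13\Big(\sum_mb_m^2\mathbf 1_{\{|b_m|>3\lambda\}}\Big)^{1/2}\ge\lambda\max\{1,K^{d-(p+1)\delta}\}^{1/2}.$$
For $K<K_0$, (2.7) gives $\gamma_K\ge\lambda$. So (2.6) applies with $r=K_1^{-1-d/2+(p+1)\delta/2}$. As $\delta\to0$, the exponent of $\varepsilon$ in $r$ tends to
$$\frac{2+d}{2s}=\frac p2+\frac{2-\phi(p)}{2s}>\frac p2 .$$

Both exponents were obtained for the same rule $\mathcal D$, so Lemma 2.1 completes the proof. $\square$

*Remark.* Inequality (2.7) uses only a lower bound on $\|\dot f_K\|$. On $S_\alpha$, the further choice $K_1\asymp\lambda^{-2/(1+2\alpha)}$ gives $r\lesssim\lambda^{3/(1+2\alpha)}$. Under (F), the same estimator therefore attains the exponent $\kappa_0$ on all the classes of [3].

### 2.3 Proof of Theorem 1.3

Let $\mathcal D$ consist of the normalized functions $\Delta_v\tilde f^{[J]}$, for $v\in J^{-1}\mathbb Z\cap(0,1/2]$. Suppose that $\|\tilde f-f\|\le\rho$. By (F), $\rho'=\|\tilde f^{[J]}-f\|\le\rho+LJ^{-\beta}$. Using the filter with index $v$,
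$$\|\Delta_vf\|_{\mathcal D}\ge\|\Delta_v\tilde f^{[J]}\|-2\rho'\ge Mv^\alpha-4\rho' .$$
Rounding $t$ up to the grid costs $O(J^{-\beta})$ by (F). Thus $\|\Delta_tf\|_{\mathcal D}\ge Mt^\alpha-5\rho$ for all $t\in(0,1/2]$.

Let $\eta=(7\rho/M)^{1/\alpha}$, which is eventually at most $1/4$. For $t\in[\eta,1/2]$ we obtain $\|\Delta_tf\|_{\mathcal D}\ge2\rho>\lambda$. For $t<\eta$, apply (2.4) with $k=\lceil\eta/t\rceil$. Since $kt\in[\eta,2\eta]$,
$$\|\Delta_tf\|_{\mathcal D}\ge2\rho/k\ge\rho t/\eta .$$
So (2.5) holds with $r=2\lambda\eta/\rho$, and Lemma 2.1 applies. $\square$

### 2.4 Proof of Theorem 1.4

We use Le Cam's theorem [15, Section 16.4]: if two convex sets of densities are at Hellinger distance at least $\lambda$, there is a test between them, based on $n$ observations, with both maximal error probabilities at most $e^{-n\lambda^2/2}$.

As in Lemma 2.1, we may assume that $\theta$ lies on a grid of mesh $1/J$. After doubling $\rho$, we may assume that $\tilde f$ takes countably many values, which settles measurability.

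For a grid point $\vartheta$, compute $\tilde f_\vartheta$ from the first $n$ observations minus $\vartheta$. Let $\mathcal S_\vartheta$ be the set of all densities symmetric about $\vartheta$, and
$$\mathcal C_\vartheta=\{q\in\mathcal S_\vartheta:\ d_H(q,\tilde f_\vartheta(\cdot-\vartheta))\le\rho\}.$$
These sets are convex. For each pair of grid points with $\mathcal C_\vartheta\neq\emptyset$ and $d_H(\mathcal C_\vartheta,\mathcal S_\tau)\ge\lambda$, test $\mathcal S_\tau$ against $\mathcal C_\vartheta$ on the remaining observations. Let $\hat\theta$ be the first grid point $\tau$ that is never rejected.

There are $O(J^{2D})$ tests, each with errors at most $e^{-l^4/2}$. So with high probability $f(\cdot-\theta)\in\mathcal C_\theta$, the point $\theta$ is never rejected, and $d_H(\mathcal C_\theta,\mathcal S_{\hat\theta})<\lambda$.

On this event, let $q\in\mathcal C_\theta$, $q'\in\mathcal S_\tau$ and $t=2(\tau-\theta)\ne0$. Reflection about $\tau$ fixes $q'$ and maps $q$ to $q(\cdot-t)$. Hence $d_H(q,q(\cdot-t))\le2d_H(q,q')$. With $\eta=(6\rho/M)^{1/\alpha}$ and $k=\lceil\eta/|t|\rceil$, the triangle inequality gives
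$$2k\,d_H(q,q')\ge d_H(q,q(\cdot-kt))\ge M|kt|^\alpha-4\rho\ge2\rho .$$
Thus $d_H(\mathcal C_\theta,\mathcal S_\tau)\ge\rho\min\{1,|\tau-\theta|/\eta\}$. As $\rho\ge\lambda$, we conclude that $|\hat\theta-\theta|\le\lambda\eta/\rho$. $\square$

## 3 Proofs: lower bound results

For a prior on $f$, let $\mathbf Q_\theta$ be the resulting mixture of the laws $\mathbf P_{\theta,f}$. If $d_H(\mathbf Q_\theta,\mathbf Q_\tau)\to0$, then every estimator errs by at least $|\theta-\tau|/2$ with maximal probability at least $1/2-o(1)$.

The scheme of [3] compares each mixture with a single smooth signal, which requires the random part of $f$ to be undetectable. For Theorem 1.5 we must allow components whose presence is detectable, although their positions and signs are not.

### 3.1 Two inequalities

In this section, $Z$ denotes the observation of $f$ on $[0,1]$ in white noise of level $\varepsilon/3$ or, in the density model, a sample of size $2n-1$ from $f$. Write $\bar f=\mathbf E[f\mid Z]$.

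**Lemma 3.1.** *Let the prior be bounded in $L^2$, with $f\ge1/2$ in the density model. Then*
$$d_H^2(\mathbf Q_\theta,\mathbf Q_\tau)\le\varepsilon^{-2}\,\mathbf E\|(U_\theta-U_\tau)\bar f\|^2 .$$

*Proof. Gaussian models.* It suffices to treat finitely many coordinates of the observation and pass to the limit. Given $f$, let $Y_0,Y_1$ be independent observations with parameters $\theta,\tau$. The operator $(U_\theta,U_\tau)$ has norm at most 3. We may therefore realize $(Y_0,Y_1)$ as its value at $Z$ plus independent Gaussian noise. In particular $\mathbf E[f\mid Y_0,Y_1]=\mathbf E[\bar f\mid Y_0,Y_1]$.

Put $S=Y_0+Y_1$ and $R=(Y_0-Y_1)/(\sqrt2\varepsilon)$. Given $f$, they are independent, and $R$ is Gaussian with identity covariance and mean $\mu=(U_\theta-U_\tau)f/(\sqrt2\varepsilon)$. The density of $R$ given $S$, relative to the standard Gaussian law $\gamma$, is
$$L_S(v)=\mathbf E\big[e^{\langle\mu,v\rangle-\|\mu\|^2/2}\mid S\big],\qquad\text{and}\qquad\nabla\log L_S(R)=\mathbf E[\mu\mid S,R].$$
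Exchanging $Y_0$ and $Y_1$ fixes $S$ and changes the sign of $R$. Marginalization decreases $d_H$, so the Gaussian Poincaré inequality $\operatorname{Var}_\gamma F\le\int\|\nabla F\|^2d\gamma$ yields
$$d_H^2(\mathbf Q_\theta,\mathbf Q_\tau)\le\mathbf E\int\big(\sqrt{L_S(v)}-\sqrt{L_S(-v)}\big)^2d\gamma(v)\le4\,\mathbf E\operatorname{Var}_\gamma\sqrt{L_S}\le\mathbf E\big\|\mathbf E[\mu\mid S,R]\big\|^2 .$$
Jensen's inequality concludes.

*Density model.* By translation, assume $\tau=-\theta$. If $q(x)$ is the density of $\mathbf Q_\theta$, that of $\mathbf Q_\tau$ is $q(-x)$. Enflo's inequality [8] states that, for uniform signs $w\in\{\pm1\}^{2n}$,
$$\mathbf E(F(w)-F(-w))^2\le\sum_i\mathbf E(F(w)-F(w^{(i)}))^2,$$
where $w^{(i)}$ is $w$ with its $i$-th sign changed. Apply it to $F(w)=q(w_1x_1,\dots,w_{2n}x_{2n})^{1/2}$ and integrate in $x$.

The conditional density of the last observation given the others is $\bar f(\cdot-\theta)$, and its reflection is $\bar f(\cdot-\tau)$. By exchangeability,
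$$d_H^2(\mathbf Q_\theta,\mathbf Q_\tau)\le2n\,\mathbf E\,d_H^2(U_\theta\bar f,U_\tau\bar f)\le n\,\mathbf E\|(U_\theta-U_\tau)\bar f\|^2,$$
where the last step uses $\bar f\ge1/2$. $\square$

**Lemma 3.2.** *Let $\psi_1,\dots,\psi_Q$ be orthonormal and $0<a\le\varepsilon$. Let $f=f_0+\mu$, with $f_0$ fixed and $\mu$ uniform on $\{\pm a\psi_m\}$. In the density model, assume that $f_0\ge1/2$ and that $f_0$ and all $f_0\pm a\psi_m$ are densities. Then*
$$\mathbf E\big\|\mathbf E[\mu\mid Z]\big\|^2\lesssim\frac{a^4}{\varepsilon^2Q}.$$

*Proof.* Let $L_\mu$ be the likelihood ratio of $f_0+\mu$ to $f_0$. Write $L_m^\pm$ for $L_{\pm a\psi_m}$, and $\bar L$ for the average of these $2Q$ ratios. Under $f_0$,
$$\mathbf E_0L_\mu L_{\mu'}=\Phi\big(\varepsilon^{-2}\mathcal B(\mu,\mu')\big).$$
In the Gaussian case, $\mathcal B$ is the inner product and $\Phi(x)=e^{9x}$. In the density case, $\mathcal B(\mu,\mu')=\int\mu\mu'/f_0$ and $\Phi(x)=(1+x/n)^{2n-1}$. In both cases $\mathcal B$ has norm at most 2, $\Phi(0)=1$, and $\Phi',\Phi''$ are uniformly bounded on $[-2,2]$.

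Hence $\mathbf E_0(L_m^+-L_m^-)^2\lesssim a^2/\varepsilon^2$. In the variance of $\bar L$, the linear term of $\Phi$ cancels by symmetry of the signs. By Bessel's inequality,
$$\operatorname{Var}_0\bar L\lesssim\frac{a^4}{\varepsilon^4Q^2}\sum_{m,m'}\mathcal B(\psi_m,\psi_{m'})^2\lesssim\frac{a^4}{\varepsilon^4Q}.$$
The posterior mean is $\bar\mu=a\sum_m(L_m^+-L_m^-)\psi_m/(2Q\bar L)$, and $\|\bar\mu\|\le a$. Splitting according to whether $\bar L<1/2$,
$$\mathbf E\|\bar\mu\|^2=\mathbf E_0\bar L\|\bar\mu\|^2\le2a^2\operatorname{Var}_0\bar L+\frac{a^2}{2Q^2}\sum_m\mathbf E_0(L_m^+-L_m^-)^2\lesssim\frac{a^4}{\varepsilon^2Q}.\qquad\square$$

### 3.2 Proof of Theorem 1.5

**The prior.** We use the periodized Meyer wavelets $\psi_{jk}$, $0\le k<2^j$, see [16, Chapter 3]. They are orthonormal, and $\psi_{jk}(-x)=\psi_{j,2^j-1-k}(x)$. Their Fourier coefficients are bounded by $2^{-j/2}$ and vanish outside the frequencies of modulus between $2^j/3$ and $2^{j+2}/3$. For $u=\sum_kv_k\psi_{jk}$, uniformly in $j$ and $p\in[2,\infty]$,
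$$2^{-j}\|u'\|_p\asymp\|u\|_p\asymp2^{j(1/2-1/p)}\|v\|_{\ell^p}.\tag{3.1}$$
Pairing each wavelet with its reflection gives $2^{j-1}$ even orthonormal functions at level $j$. We use only even levels $j\ge4$, whose frequency bands are disjoint.

At level $j$, set aside $j+1$ disjoint groups of $n_j=\lfloor2^{j-1}/(j+1)\rfloor$ of these functions, indexed by $i=0,\dots,j$. For group $i$, with $\phi$ as in Section 2.2, define
$$d=\frac ij,\qquad s=\sup_{p\ge2}\frac{\phi(p)+d}{p},\qquad N=\min(2^i,n_j),\qquad Q=\lfloor n_j/N\rfloor .$$
Form $N$ disjoint cells of $Q$ functions in the group. In each cell, independently, pick one function uniformly and give it the coefficient $\pm cj^{-2}2^{-js}$, with a uniform sign. Here $c\in(0,1]$ is a constant. Let $u_{ji}$ be the sum over the cells, and
$$f=1+c\cos(2\pi\,\cdot)+\sum_ju_j,\qquad u_j=\sum_iu_{ji}.$$

**The prior is carried by the class.** By the definition of $s$, every group satisfies $N^{1/p}2^{-js}\le2^{-j\phi(p)/p}$ for all $p\ge2$.

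Conversely, fix $p>2$, and let $q\mapsto s'q-d'$ be a supporting line of $\phi$ at $p$. By Lemma 4.2, $0\le d'\le1$. The group $i=\lfloor jd'\rfloor$ has $s\le s'$ and $N\gtrsim2^{jd'}/j$. It therefore satisfies $N^{1/p}2^{-js}\gtrsim j^{-1}2^{-j\phi(p)/p}$. By (3.1), uniformly in $p>2$, and by continuity at $p=2$,
$$j^{-3}\lesssim\frac{\|u_j'\|_p}{2^{j(1-\zeta(p)/p)}}\lesssim1 .$$

The exponent $1-\zeta(p)/p$ lies in $[1-\alpha,3/2]$. The partial sum operator of order $K$ has norm $\lesssim\log3K$ on every $L^p$. Summing over the levels with $2^j\le3K$ gives the required upper bound on $\|\dot f_K\|_p$. For the lower bound, note that $u_j'$ is a difference of two partial sums of $\dot f_K$, where $j$ is the last level whose band lies below $K$. For bounded $K$, the cosine term suffices. Thus $f\in\mathcal M(\zeta,\Lambda)$ for all realizations, if $b$ is large enough.

If $\zeta\ge0$, then $s\ge1/2$ in every group, so $\|u_j\|_\infty\lesssim cj^{-2}$. For small $c$, both $f$ and $f$ with one cell removed are then densities with values in $[1/2,3/2]$.

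**The posterior mean.** Fix a group. Put $x=2^j$ and $E_{ji}=\varepsilon^{-2}\mathbf E\|\mathbf E[u_{ji}\mid Z]\|^2$. We have
$$N\le x^d,\qquad Q\gtrsim x^{1-d}/j,\qquad 2s-d\ge2\alpha,\qquad p_*s-d\ge2 .$$
Let $x_0=\varepsilon^{-1/s}$, the frequency at which coefficients of this type reach the noise level. Then $x_0^{2+d}\le\varepsilon^{-p_*}$. Set
$$t=2\varepsilon^\kappa l^{-6},\qquad \omega=t^2\varepsilon^{-p_*}+t^{1+4\alpha}\varepsilon^{-4}.$$
Note that $\omega\lesssim l^{-6}$, and that $x_0\le1/t$ for small $\varepsilon$.

If $x\le x_0$, then $x^{-s}/\varepsilon\ge1$, and Jensen's inequality gives
$$t^2x^2E_{ji}\le t^2x^{2+d}(x^{-s}/\varepsilon)^2\le t^2x^{2+d}(x^{-s}/\varepsilon)^{p_*}\le t^2\varepsilon^{-p_*}\le\omega .$$

If $x>x_0$, apply Lemma 3.2 to each cell, conditionally on all the other cells. This conditioning can only increase the second moment of the posterior mean. The cells are orthogonal, so
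$$E_{ji}\lesssim j\,g(x),\qquad\text{where}\quad g(y)=\varepsilon^{-4}y^{2d-1-4s}\le\varepsilon^{-4}y^{-1-4\alpha}\quad(y\ge1).$$
The function $y^2g(y)$ is monotone, and $x_0^2g(x_0)=x_0^{1+2d}\le\varepsilon^{-p_*}$. For $x_0<x\le1/t$, comparison with the two endpoints gives $t^2x^2g(x)\le\omega$. For $x>1/t$ we have $g(x)\le\omega/(xt)$. In all cases,
$$\min(1,xt)^2E_{ji}\lesssim j\,\omega\,\min\{1,1/(xt)\}.\tag{3.2}$$

Choose $\theta,\tau\in\Theta$ with $\nu|\theta-\tau|=t$. Lemma 3.1, (2.1), (3.2) and Minkowski's inequality give
$$d_H(\mathbf Q_\theta,\mathbf Q_\tau)\lesssim\frac t\varepsilon+\sum_{j,i}\min(1,2^jt)E_{ji}^{1/2}\lesssim\frac t\varepsilon+l^{5/2}\sqrt\omega .$$
This tends to zero, because $\kappa>1$ and $\omega\lesssim l^{-6}$. $\square$

### 3.3 Proof of Theorem 1.6

Give independent uniform signs to the cosine coefficients of $f$. For $0<\alpha'<\alpha$, they are $O(k^{-1/2-\alpha'})$. By Jensen's inequality and Lemma 3.2 with $Q=1$, a coefficient of modulus $a$ contributes $\lesssim\min(a^2,a^4/\varepsilon^2)$ to $\mathbf E\|\bar f\|^2$.

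Each dyadic block of frequencies therefore obeys the bounds leading to (3.2), with $d=1$, $s=1/2+\alpha'$ and $\zeta(p)=\alpha'p$. For this scaling function, $\kappa=\kappa_0(\alpha')$. Letting $\alpha'$ approach $\alpha$ proves the last assertion of the theorem.

The periodogram is unchanged if one changes the sign of the $k$-th coefficient together with the signs of the two noise coordinates at frequency $k$. Its law thus does not depend on the signs, which proves the first assertion.

Finally, take the prior of Section 3.2 and condition on the selected positions. A coefficient $c_k$ in the band of level $j$ is a Rademacher sum with variance $\lesssim2^{-j}\|u_j\|^2\lesssim2^{-j(1+2\alpha)}$. Hoeffding's inequality and the Borel–Cantelli lemma give $|c_k|\le k^{-1/2-\alpha+o(1)}$ almost surely. $\square$

### 3.4 Proof of Theorem 1.7

Here the scheme of [3] suffices. Put $\eta=\rho^{1/\alpha}$ and $Q=\lceil\varepsilon^{-4/\alpha}\rceil$. Define
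$$f_0(x)=1+c\sum_j2^{-j\alpha}\cos(2\pi2^jx),\qquad \varphi_w(x)=\rho\sqrt{2/Q}\sum_{Q<k\le2Q}w_k\cos(2\pi kx).$$
The first sum runs over all $j\ge0$ except those with $1/\eta<2^j\le2Q$, and the constant $c$ ensures $\|f_0-1\|_\infty\le1/4$.

Let $\mathcal W$ be the set of sign vectors $w$ with $\|\varphi_w\|_\infty\le1/4$. By Hoeffding's inequality and Lemma 4.1(i), it contains a proportion $1-o(1)$ of all sign vectors. Let $\mathcal G=\{f_0+\varphi_w:w\in\mathcal W\}$.

The estimator $\tilde f=f_0$ has error at most $\rho$, in $L^2$ and in Hellinger distance. Condition (F) holds with $\beta=a\alpha/4$. To check the lower bound on the modulus, let $t\in(0,1/2]$ and choose $j$ with $1/4<2^jt\le1/2$. If this frequency is present in $f_0$, then $\|\Delta_tf\|\gtrsim t^\alpha$. Otherwise $1/Q<8t<4\eta$, and
$$64\|\Delta_tf\|^2\ge\|\Delta_{8t}\varphi_w\|^2=\frac{4\rho^2}Q\sum_{Q<k\le2Q}\sin^2(8\pi kt)\ge\frac{4\rho^2}Q\Big(\frac Q2-\frac1{2\sin8\pi t}\Big)\ge\rho^2\ge t^{2\alpha}.$$
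The members of $\mathcal G$ are densities with values in $[1/2,3/2]$. On such densities $d_H$ is equivalent to the $L^2$ distance, so the assumptions of Theorem 1.4 hold too.

Take the uniform prior on $\mathcal G$. In each model, the computation of second moments in Lemma 3.2 gives a bilinear form $\mathcal B$ of norm at most 4 with
$$1+\chi^2(\mathbf Q_\theta,\mathbf P_{\theta,f_0})\le\mathbf E\exp\big(\varepsilon^{-2}\mathcal B(\varphi_w,\varphi_{w'})\big),$$
where $w,w'$ are independent and uniform on $\mathcal W$. Given $w$, the exponent is linear in $w'$, with a coefficient vector of norm at most $4\rho^2/(\varepsilon^2\sqrt Q)\to0$. The right side is therefore at most $1+o(1)$. Lastly, by (2.1),
$$d_H(\mathbf P_{\theta,f_0},\mathbf P_{\tau,f_0})\lesssim\varepsilon^{-1}\big(\nu|\theta-\tau|\,\eta^{\alpha-1}+Q^{-\alpha}\big).$$
This tends to zero when $\nu|\theta-\tau|=2r$. The triangle inequality concludes. $\square$

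## 4 Appendix: technical lemmas

### 4.1 Trigonometric polynomials

**Lemma 4.1.** *Let $F$ be a real trigonometric polynomial of degree at most $K$.*

*(i) $\|F\|_\infty$ is at most twice the maximum of $|F|$ over $8K$ equispaced points.*

*(ii) For $0<t\le1/(2K)$, one has $\|\Delta_tF\|_\infty\ge(2t/\pi)\|F'\|_\infty$.*

*Proof.* Both facts are classical. The first follows from Bernstein's inequality $\|F'\|_\infty\le2\pi K\|F\|_\infty$. For the second, normalize $F$ so that $F'(u_0)=\|F'\|_\infty=1$. The Bernstein–Szegő inequality $(F'')^2\le(2\pi K)^2(1-(F')^2)$ gives $F'(u_0+v)\ge\cos(2\pi Kv)$ for $|v|\le1/(2K)$. Integration over $|v|\le t/2$ yields the lower bound $\sin(\pi Kt)/(\pi K)\ge2t/\pi$. $\square$

### 4.2 Scaling functions

Recall that $\phi(p)=\zeta(p)+p/2-1$. By (Z), $\phi$ is concave, $\phi(2)=2\alpha$, the ratio $\phi(p)/p$ is nondecreasing, and $(\phi(p)+1)/p$ is nonincreasing.

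**Lemma 4.2.** *If $q\mapsto sq-d$ is a supporting line of $\phi$ at $p>2$, then $0\le d\le1$ and $s\ge\alpha$. If $\zeta\ge0$, then $s\ge1/2$.*

*Proof.* For $q>p$ we have $s-d/q\ge\phi(q)/q\ge\phi(p)/p=s-d/p$, so $d\ge0$. For $2\le q<p$, the same argument applied to $\phi+1$ gives $(1-d)/q\ge(1-d)/p$, so $d\le1$. Finally $s\ge\lim_{q\to\infty}\phi(q)/q$, which gives the last two claims. $\square$

**Lemma 4.3.** *Assume (2.8). Let $\phi$ be differentiable at $p>2$, and put $s=\phi'(p)$ and $d=ps-\phi(p)$. For every $\delta>0$ and all large $K$, at least $K^{d-(p+1)\delta}$ indices satisfy $|b_m|>K^{-s-\delta}$.*

*Proof.* Choose $0<v<p-2$ with $\phi(p\pm v)\ge\phi(p)\pm vs-v\delta/2$. In $\sum_m|b_m|^p$, the terms with $|b_m|\le K^{-s-\delta}$ and the terms with $|b_m|>K^{-s+\delta}$ contribute at most
$$K^{-v(s+\delta)}\sum_m|b_m|^{p-v}\qquad\text{and}\qquad K^{v(s-\delta)}\sum_m|b_m|^{p+v},$$
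respectively. Both quantities are at most $K^{-\phi(p)-v\delta/2+o(1)}$. The remaining terms therefore sum to $K^{-\phi(p)+o(1)}$. Each is at most $K^{-p(s-\delta)}$, so there are at least $K^{d-p\delta+o(1)}$ of them. $\square$

**Proof of Proposition 1.2.** (i) The bounds $1+p(\alpha-1/2)\le\zeta(p)\le\alpha p$ give $6/(1+2\alpha)\le p_*\le2/\alpha$. The family (1.1), with $0\le d\le1$, attains all intermediate values. Also $\kappa>\kappa_0$ if and only if $p_*>2\kappa_0$, which is the stated inequality.

(ii) Since $4/(1+4\alpha)<1/\alpha$, the equality $\kappa=1/\alpha$ means that $\phi(p_*)/p_*=\alpha$. Monotonicity then forces $\phi(p)=\alpha p$ on $[2,p_*]$. Beyond $p_*$, concavity gives $\phi(p)\le\alpha p$ and monotonicity gives the reverse inequality. The converse is immediate.

(iii) Take $g(x)=\sum_{k\ge1}k^{-1/2-\alpha}(\log3k)^{-1}\cos(2\pi kx)$. It belongs to $H^\alpha$, and
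$$|\dot g_K(1/(4K))|\gtrsim K^{3/2-\alpha}/\log3K .$$
The set of $c$ for which $\|\dot f_K+c\dot g_K\|_\infty<K^{3/2-\alpha}(\log3K)^{-3}$ thus has measure $\lesssim(\log3K)^{-2}$. This is summable over powers of two. By the Borel–Cantelli lemma and the logarithmic bound on partial sum operators, for almost every $c$,
$$\|\dot f_K+c\dot g_K\|_\infty\ge K^{3/2-\alpha-o(1)}$$
along all integers $K$. On the other hand, $\|\dot f_K+c\dot g_K\|=O(K^{1-\alpha})$. For polynomials of degree $K$, Nikolskii's inequalities give
$$K^{-1/p}\|F\|_\infty\lesssim\|F\|_p\lesssim K^{1/2-1/p}\|F\| .$$
Hence $\|\dot f_K+c\dot g_K\|_p=K^{3/2-\alpha-1/p+o(1)}$, as claimed. $\square$
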